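# A Short Convergence Proof for an Accelerated Spectral CG-Type Projection Method for Nonlinear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** conjugate gradient projection method | inertial step | line search | nonlinear monotone equations | theoretical convergence

## Abstract

We give a short, self-contained proof of the global convergence theorem of Liu, Li, Shao, and Zhang for their accelerated spectral conjugate gradient-type projection method with restart. The mapping is only assumed to be continuous and monotone on $\mathbb R^n$ and to have a zero, and all admissible parameters are covered. The proof rests on one nonnegative quantity that never increases, and that falls by a fixed amount whenever the residual exceeds a given level. It needs no quasi-Fejér lemma, no argument by contradiction, and no limit of search directions or rejected steps. It also bounds the number of iterations with a large residual. If the mapping is locally Lipschitz and the line search parameters $\mu_1,\mu_2$ are not both zero, the same estimates give the known $o(k^{-1/4})$ rate for the smallest residual.

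**MSC2020 Classification:** 65K05, 90C30, 90C56

## 1 | Introduction

This study concerns the system of nonlinear monotone equations

$$F(u)=0, \tag{1}$$

in which $F:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies

$$[F(u)-F(v)]^\top(u-v)\ge 0,\qquad \forall\,u,v\in\mathbb R^n. \tag{2}$$

Large systems of this kind occur, for example, in compressed sensing. They are often solved by conjugate gradient (CG)-type projection methods, which need no derivatives and little storage.

These methods descend from the work of Solodov and Svaiter [1], where a line search finds a hyperplane separating the iterate from the solutions and the iterate is projected onto it. Ibrahim et al. [2] proved convergence of a derivative-free variant without Lipschitz continuity. General frameworks were developed by Gonçalves and Menezes [3], by Ou and Li [4], and, with inertia, by Ibrahim et al. [5]. Liu et al. [6] combined an inertial step built from three iterates, a restarted spectral direction, and an adaptive line search in a framework called rsASCGP-AF. Their main result [6, Theorem 1] says that the iterates converge to a solution whenever $F$ is continuous and monotone and (1) is solvable.

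The proof in [6] follows a pattern that goes back to [1]. It first shows that the distance to a solution converges, and then that the line search displacement tends to zero. If the residuals stayed away from zero, the step-lengths would therefore vanish. A contradiction is reached by passing to the limit in the last rejected trial, along convergent subsequences of points and directions. Termination of the line search is proved separately. Hamiss et al. [7] recently used this pattern in a compact form, for a method without inertia, to show that the lower limit of the residuals is zero. For projective splitting, Johnstone and Eckstein [8] also prove termination and vanishing displacement first, but then finish with a step-length bound obtained from uniform continuity.

We prove the theorem of [6] in full without these intermediate stages. The contributions are as follows.

### 1.1 | Treatment of the Inertial Terms

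We add the tail of the inertial error series to the distance from a solution, and then square. The result satisfies the Fejér inequality of the method without inertia, with no error term. This one inequality gives boundedness, controls the progress of the method, and identifies the limit. Adding a tail is a classical device for perturbed monotone sequences (see [9, 10]), and the underlying projection estimate comes from [1].

### 1.2 | Treatment of the Line Search

We exhibit one trial step that passes the test at every iteration whose residual is above a given level. This proves termination of the line search and a fixed decrease of the quantity above at the same time. The closest earlier step-length bound is the one in the proof of [8, Theorem 1], and arguing by uniform decrease away from solutions is familiar from Polak's algorithm models [11]. Our contribution is the direct combination of these ideas with the error-free inequality, which reduces the convergence of the residuals to a count.

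### 1.3 | Theoretical Analysis

Under the assumptions of [6, Theorem 1], we obtain all of its conclusions and an explicit bound on the number of iterations with a large residual. For locally Lipschitz $F$ and $\mu_1+\mu_2>0$, we also recover the rates of [6, Theorems 2 and 3]. An example shows that the summability statement in [6, Theorem 2] fails when $\mu_1=\mu_2=0$.

Section 2 recalls the algorithm and bounds its directions. Section 3 completes the proof of the main theorem. Section 4, which that proof does not use, treats the rates, and Section 5 concludes.

## 2 | Motivation and Algorithmic Framework

Although the algorithm has many components, its convergence depends on only three of their properties. The inertial displacements are summable, the directions are descent directions comparable in length to the residual, and the accepted step produces a sufficiently deep cut. We state the algorithm of [6] and record these properties as (5)–(7).

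**ALGORITHM 1 | rsASCGP-AF [6].**

**Step 0.** Choose $u_{-2},u_{-1},u_0\in\mathbb R^n$, a tolerance $\varepsilon\ge0$, and parameters $\sigma,c,\varsigma>0$, $\varrho>1$, $\rho\in(0,1)$, $\phi,\psi\in[0,1)$, $\mu_1,\mu_2\ge0$, and $0<\underline\gamma\le\gamma_k\le\bar\gamma<2$. Choose summable sequences $\{\epsilon_k\},\{\hat\epsilon_k\}\subset[0,1)$. Set $k=0$.

**Step 1.** Stop if $\|F(u_k)\|\le\varepsilon$.

**Step 2.** Set
$$\phi_k=\min\Big\{\phi,\frac{\epsilon_k}{\|u_k-u_{k-1}\|}\Big\},\qquad \psi_k=\min\Big\{\psi,\frac{\hat\epsilon_k}{\|u_{k-1}-u_{k-2}\|}\Big\},$$
where a quotient with zero denominator is read as $+\infty$. Put
$$\eta_k=u_k+\phi_k(u_k-u_{k-1})+\psi_k(u_{k-1}-u_{k-2}).$$
Stop if $\|F(\eta_k)\|\le\varepsilon$.

**Step 3.** Set $d_0=-F(\eta_0)$. For $k\ge1$, take any $\beta_k\in\mathbb R$ and $p_k\in\mathbb R^n$, and let
$$y_{k-1}=F(\eta_k)-F(\eta_{k-1}),\qquad \theta_k=c+\beta_k\frac{F(\eta_k)^\top d_{k-1}}{\|F(\eta_k)\|^2}.$$
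Define
$$d_k=\begin{cases}-\theta_kF(\eta_k)+\beta_kd_{k-1},&\text{if }\|F(\eta_k)\|\ge|\beta_k|\|d_{k-1}\|,\\[1mm] -F(\eta_k)+\dfrac{F(\eta_k)^\top y_{k-1}}{\varrho\|p_k\|\|y_{k-1}\|}\,p_k,&\text{otherwise},\end{cases} \tag{3}$$
where the last term of the second branch is omitted if $p_k=0$ or $y_{k-1}=0$.

**Step 4.** Let $t_k$ be the largest $t\in\mathcal T:=\{\varsigma\rho^i:i=0,1,2,\dots\}$ for which
$$-F(\eta_k+td_k)^\top d_k\ \ge\ \sigma t\,\frac{\|F(\eta_k+td_k)\|}{\mu_1+\|F(\eta_k+td_k)\|}\cdot\frac{\|d_k\|^2}{\mu_2+\|d_k\|^2}. \tag{4}$$
Put $z_k=\eta_k+t_kd_k$. Stop if $\|F(z_k)\|\le\varepsilon$.

**Step 5.** Set
$$u_{k+1}=\eta_k-\gamma_k\frac{F(z_k)^\top(\eta_k-z_k)}{\|F(z_k)\|^2}F(z_k),$$
increase $k$ by one, and return to Step 1.

*Remark 1.* As in [6], statements about limits refer to runs that do not stop, so we also allow $\varepsilon=0$. The additional stopping test $d_k=0$ in [6] is never met, by Lemma 1. If $\mu_1=0$ and a trial point solves (1), the first quotient in (4) is read as $0$. Thus both quotients in (4) always lie in $[0,1]$.

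Put $\delta_k=\epsilon_k+\hat\epsilon_k$. Step 2 gives

$$\|\eta_k-u_k\|\le\delta_k,\qquad \sum_{k=0}^\infty\delta_k<\infty. \tag{5}$$

For an iteration that reaches Step 5, put $\nu_k=F(z_k)/\|F(z_k)\|$ and $h_k=\nu_k^\top(\eta_k-z_k)$, so that $u_{k+1}=\eta_k-\gamma_kh_k\nu_k$. Multiplying (4) at $t=t_k$ by $t_k/\|F(z_k)\|$ gives

$$h_k\ \ge\ \frac{\sigma t_k^2\|d_k\|^2}{(\mu_1+\|F(z_k)\|)(\mu_2+\|d_k\|^2)}\ \ge 0. \tag{6}$$

Geometrically, $h_k$ is the distance from $\eta_k$ to the separating hyperplane.

**Lemma 1.** *Let $c_1=\min\{c,1-1/\varrho\}$ and $c_2=c+2$. Every direction generated in Step 3 satisfies*

$$-F(\eta_k)^\top d_k\ge c_1\|F(\eta_k)\|^2,\qquad c_1\|F(\eta_k)\|\le\|d_k\|\le c_2\|F(\eta_k)\|. \tag{7}$$

*Proof.* Write $g=F(\eta_k)$. In the first branch of (3), $d_k=-cg+w$, where $w$ is the component of $\beta_kd_{k-1}$ orthogonal to $g$. Thus $g^\top w=0$ and $\|w\|\le\|g\|$. In all other cases, $d_k=-g+w$ with $\|w\|\le\|g\|/\varrho$. Either form gives the first inequality and the upper bound on $\|d_k\|$. The lower bound follows from the first inequality by Cauchy–Schwarz. □

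## 3 | Theoretical Convergence

We work under the hypotheses of [6, Theorem 1].

**Assumption 1.**

i. The set $Sol_F$ of solutions of (1) is nonempty.

ii. $F$ is continuous and monotone on $\mathbb R^n$.

For $u^*\in Sol_F$, define

$$V_k(u^*)=\|\eta_k-u^*\|+\sum_{j>k}\delta_j .$$

**Lemma 2.** *Let Assumption 1 hold, and put $\kappa=\underline\gamma(2-\bar\gamma)>0$. For every $u^*\in Sol_F$ and every iteration $k$ that reaches Step 5,*

$$V_{k+1}(u^*)^2\le V_k(u^*)^2-\kappa h_k^2. \tag{8}$$

*Proof.* Put $a=\|\eta_k-u^*\|$, $b=\|u_{k+1}-u^*\|$, and $E=\sum_{j>k}\delta_j$. By (2), $\nu_k^\top(z_k-u^*)\ge0$, that is, $\nu_k^\top(\eta_k-u^*)\ge h_k$. Hence

$$b^2=a^2-2\gamma_kh_k\,\nu_k^\top(\eta_k-u^*)+\gamma_k^2h_k^2\le a^2-\kappa h_k^2 .$$

In particular, $b\le a$. Since $V_k(u^*)=a+E$, and $V_{k+1}(u^*)\le b+E$ by (5),

$$V_k(u^*)^2-V_{k+1}(u^*)^2\ge(a-b)(a+b+2E)\ge a^2-b^2\ge\kappa h_k^2. \qquad\square$$

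Fix $u^*\in Sol_F$ and put $R=V_0(u^*)$. By (8), every $\eta_k$ that is generated lies in the closed ball $B$ of radius $R$ about $u^*$. By (7), $\|d_k\|\le D:=c_2\max_B\|F\|$. All trial points therefore lie in the concentric closed ball $\Omega$ of radius $R+\varsigma D$. Let

$$M=\max_\Omega\|F\|,\qquad \omega(r)=\max\{\|F(u)-F(v)\|:u,v\in\Omega,\ \|u-v\|\le r\}.$$

Since $\Omega$ is compact, $\omega(r)\to0$ as $r\to0$. We may assume $F(\eta_0)\ne0$, so that $D,M>0$. Then (6) and (7) give

$$h_k\ge C\,t_k^2\|F(\eta_k)\|^2,\qquad C:=\frac{\sigma c_1^2}{(\mu_1+M)(\mu_2+D^2)}. \tag{9}$$

**Lemma 3.** *Let Assumption 1 hold. For each $\alpha>0$ there is $\tau\in\mathcal T$, independent of $k$, such that Step 4 returns a step $t_k\ge\tau$ whenever $\|F(\eta_k)\|\ge\alpha$. In particular, the line search always terminates.*

*Proof.* For $t\in\mathcal T$, (7) and Cauchy–Schwarz give

$$-F(\eta_k+td_k)^\top d_k\ \ge\ c_1\|F(\eta_k)\|^2-\|d_k\|\,\omega(t\|d_k\|). \tag{10}$$

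Choose $\tau\in\mathcal T$ so small that $D\,\omega(\tau D)+\sigma\tau\le c_1\alpha^2$. If $\|F(\eta_k)\|\ge\alpha$ and $t=\tau$, then the left side of (4) is at least $\sigma\tau$ by (10), while the right side is at most $\sigma\tau$. So $\tau$ passes the test, and $t_k\ge\tau$. For the last claim, take $\alpha=\|F(\eta_k)\|$, which is positive whenever Step 4 is reached. □

**Theorem 1.** *Let Assumption 1 hold, and suppose that Algorithm 1 does not stop. Then $\lim_{k\to\infty}\|F(\eta_k)\|=0$, and $\{u_k\}$, $\{\eta_k\}$, and $\{z_k\}$ converge to the same solution of (1).*

*Proof.* Let $\alpha>0$, and take $\tau$ from Lemma 3. By (8) and (9), the nonnegative sequence $V_k(u^*)^2$ starts at $R^2$, never increases, and falls by at least $\kappa C^2\tau^4\alpha^4$ whenever $\|F(\eta_k)\|\ge\alpha$. Therefore

$$\#\{k:\|F(\eta_k)\|\ge\alpha\}\ \le\ \frac{R^2}{\kappa C^2\tau^4\alpha^4}. \tag{11}$$

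As $\alpha$ is arbitrary, $F(\eta_k)\to0$.

The sequence $\{\eta_k\}\subset B$ has a cluster point $\bar u$, and $F(\bar u)=0$ by continuity. By Lemma 2, $V_k(\bar u)$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero, and hence $\eta_k\to\bar u$. Finally, $\|u_k-\eta_k\|\le\delta_k\to0$ and $\|z_k-\eta_k\|\le\varsigma c_2\|F(\eta_k)\|\to0$. □

*Remark 2.* The count (11) applies equally to the completed iterations of a finite run. With $\alpha=\varepsilon>0$, it is an iteration bound for Algorithm 1 that requires no Lipschitz condition. Moreover, monotonicity was used only through $F(z)^\top(z-u^*)\ge0$ for $z\in\mathbb R^n$ and $u^*\in Sol_F$. The proof therefore also covers continuous pseudomonotone mappings that have a zero.

Table 1 compares the argument with the original one.

**TABLE 1 |** Steps in the proof of [6, Theorem 1] and their counterparts here.

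| Step in [6] | Present proof |
|---|---|
| Direction bounds, in four cases (Lemma 1) | Two decompositions (Lemma 1) |
| Termination of the line search, by contradiction (Lemma 2) | Special case of Lemma 3 |
| Quoted lemma on perturbed monotone sequences (Lemma 3) | Not needed |
| Convergence of distances, and boundedness (Lemmas 4 and 5(i)) | Inequality (8), with (7) |
| Expansion of the squared inertial terms, and $\sum\Vert\eta_k-z_k\Vert^4<\infty$ (Lemma 5(ii)) | Not needed |
| Contradiction from limits of directions and rejected steps (Phase I) | The count (11) |
| Identification of the limit (Phase II) | Inequality (8) at $\bar u$ |

## 4 | Convergence-Rate Analysis

The rates in [6] follow from the same estimates (8)–(10) under one more hypothesis.

**Assumption 2.** $F$ is locally Lipschitz continuous on $\mathbb R^n$.

A locally Lipschitz mapping is Lipschitz on each compact set. Hence $\omega(r)\le Lr$ for some $L>0$.

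**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\mu_1+\mu_2>0$, and suppose that Algorithm 1 does not stop. Then $\sum_k\|F(\eta_k)\|^4<\infty$. Consequently, $\min_{0\le i<k}\|F(\eta_i)\|$ is $o(k^{-1/4})$, and it is at most $sk^{-1/4}$ for some constant $s$ and all $k\ge1$.*

*Proof.* Write $f_k=\|F(\eta_k)\|$ and $t^*=c_1/(2Lc_2^2)$. By (7) and (10), the left side of (4) is at least $c_1f_k^2/2$ for all $t\in\mathcal T$ with $t\le t^*$. We show that $h_k\ge\lambda f_k^2$ for some $\lambda>0$ independent of $k$.

(i) Let $\mu_2>0$. The right side of (4) is at most $\sigma tc_2^2f_k^2/\mu_2$. Every $t\in\mathcal T$ with $t\le\min\{t^*,c_1\mu_2/(2\sigma c_2^2)\}$ therefore passes the test. So $\inf_kt_k>0$, and (9) gives the claim.

(ii) Let $\mu_2=0<\mu_1$. For $t\in\mathcal T$ we have $\|F(\eta_k+td_k)\|\le(1+\varsigma c_2L)f_k$, so the right side of (4) is at most $\sigma t(1+\varsigma c_2L)f_k/\mu_1$. Every $t\in\mathcal T$ with $t\le\min\{t^*,qf_k\}$ therefore passes, where $q=c_1\mu_1/[2\sigma(1+\varsigma c_2L)]$. Since $f_k\le M$,

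$$t_k\ge\min\{\varsigma,\rho t^*,\rho qf_k\}\ge\min\{\varsigma/M,\rho t^*/M,\rho q\}\,f_k .$$

In this case (6) gives $h_k\ge\sigma t_k^2/(\mu_1+M)$, and the claim follows.

Summing (8) now yields $\sum_kf_k^4\le R^2/(\kappa\lambda^2)$. Thus $k\min_{i<k}f_i^4\le R^2/(\kappa\lambda^2)$, and also $k\min_{i<k}f_i^4\le2\sum_{i\ge\lfloor k/2\rfloor}f_i^4\to0$. □

*Remark 3.* The rate proofs in [6] use a lower bound on $t_k$ that is positive only when $\mu_2>0$. Some restriction is necessary for the summability statement, as the following example shows.

Let $F(u)=Ju$ on $\mathbb R^2$, where $J$ is rotation by $\pi/2$. Take $u_0\ne0$, $\mu_1=\mu_2=\phi=\psi=\beta_k=\varepsilon=0$, and $c=\gamma_k=1$. Then $\eta_k=u_k$ and $d_k=-Ju_k$. With $r_k=\|u_k\|=\|F(\eta_k)\|$, the test (4) reads $r_k^2\ge\sigma t$, and Step 5 gives

$$u_{k+1}=\frac{u_k-t_kJu_k}{1+t_k^2}.$$

The run never stops, and

$$\log(r_k^2/r_{k+1}^2)=\log(1+t_k^2)\le r_k^4/\sigma^2 .$$

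Since $r_k\to0$ by Theorem 1, summation gives $\sum_kr_k^4=\infty$. We make no claim about the $O(k^{-1/4})$ bound of [6, Theorem 3] when $\mu_1=\mu_2=0$. Theorem 1 holds in this case as in all others.

## 5 | Conclusions

For a continuous monotone mapping on $\mathbb R^n$ that has a zero, the convergence of rsASCGP-AF follows from an error-free Fejér inequality and the acceptance of one fixed trial step. The argument covers every parameter choice allowed in [6], includes the termination of the line search, and bounds the number of iterations with a large residual. Under local Lipschitz continuity and $\mu_1+\mu_2>0$, it also gives the rates of [6]. Since the inertial step and the direction enter only through (5) and (7), the proof applies unchanged to other rules with these two properties.
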